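# FULL INPUT SHARING LOWERS THE HORIZON EXPONENT OF REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several actions share the law of an observed input, pooling multiplies the available samples, and existing regret bounds improve by the square root of that multiple. Can sharing be worth more? We study episodic Markov decision processes with $S$ states, $A$ actions, horizon $H$, known responses and rewards, and binary inputs whose stage-dependent probabilities lie in $[\alpha,1-\alpha]$. Put $\Lambda=\min\{\sqrt H,\alpha^{-1/6}(SH)^{1/3}\}$ and suppose $S\gtrsim\log^2H$. With one sharing group, the minimax regret over $K$ episodes is $H\min\{K,\Lambda\sqrt K\}$, up to absolute constants. With $m\ge2$ known groups, it is $H\min\{K,(m\Lambda^2K^2)^{1/3},\sqrt{mHK}\}$, up to logarithms. For small state spaces and inputs that are not rare, a second group therefore raises the horizon exponent from $4/3$ to $3/2$ and creates a $K^{2/3}$ regime. We also determine the cost of this gain when sharing is unknown. If regret must stay below $G$ on every instance, the optimal regret on fully shared instances is $\widetilde\Theta(H\Lambda\sqrt K+AH^3K/G)$, for $G$ between the unstructured rate and $K/32$. Thus the value of sharing is unbounded even with two actions.

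## 1 INTRODUCTION

Regret in reinforcement learning depends on how accurately each unknown law is estimated and on how those errors combine along an episode. Structural assumptions are usually credited only with improving the first. Anonymous (2027) study a model in which each action draws an observed input, and a response kernel converts the input into a successor state. Actions with equal input laws form a group. For $m$ known groups, binary inputs, and known responses and rewards, their Corollary 8 gives regret $\widetilde O(H^2\sqrt{mK})$. In their leading terms, pooling saves at most a factor $\sqrt{A/m}$ (their Appendix G.4).

Consider a queue with two ingress routes and arrival rates that vary over the day. Sample counting suggests that equal rates on the two routes are worth a factor $\sqrt2$. Yet equality also changes where the samples fall. With one law, every episode measures every stage. With two, the route that matters at a given stage may be worth using only in a rarely visited state, and is then rarely measured.

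Existing rates do not capture this difference. Stage-dependent tabular learning has horizon factor $H^{3/2}$ (Domingues et al., 2021). For a common exogenous input, Wan et al. (2026) obtain minimax rates that are by design independent of the number of controlled states. Liang et al. (2026) show that greedy planning suffices in such models. Maran et al. (2026) obtain optimal dependence on $K$ and on the number of exogenous states.

We ask **whether sharing can change the dependence on the horizon**, and give three results.

First, Theorem 3 determines the one-group minimax regret up to constants. For fixed $\alpha>0$, $\log^2H\lesssim S\le\sqrt H$ and large $K$, it is $S^{1/3}H^{4/3}\sqrt K$.

Second, Theorem 4 determines the regret for every $m\ge2$ and every $K$, up to logarithms. The improved exponent is lost at $m=2$. Over an intermediate range of $K$, forced uniform sampling is optimal.

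Third, Theorem 6 treats a learner that is not told whether all laws agree. Keeping the exponent $4/3$ on shared instances forces the exponent $5/3$ on some others, and this trade-off is attainable.

The cube root has a precedent in the coin problem for branching programs (Braverman et al., 2021). Appendix A describes this connection and the other ideas we borrow.

## 2 PROBLEM FORMULATION

### 2.1 Observed inputs and sharing groups

We use the known-response model of Anonymous (2027) with binary inputs. There are $S$ states, $A\ge2$ actions, $H\ge4$ stages and a fixed initial state. Playing $a$ in state $s$ at stage $h$ earns $R_h(s,a)\in[0,1]$ and reveals a fresh input $c\sim\mu_{h,a}=\mathrm{Bern}(p_{h,a})$. The successor is drawn from $P_h(\cdot\mid\phi_h(s,a),c)$.

The *design* $(\phi,P,R)$ is known. The probabilities $p_{h,a}\in[\alpha,1-\alpha]$ are unknown, where $0\le\alpha\le1/4$. The value $\alpha=0$ imposes no restriction. Having *$m$ known groups* means that the learner is given a partition of the actions into $m$ blocks, and $p_{h,a}$ is constant on each block at each stage.

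### 2.2 Performance

Before episode $k$, the learner selects a deterministic Markov policy $\pi^k$, possibly at random. Write $V^\pi$ and $V^*$ for values at the initial state, and set
$$\mathrm{Reg}(K)=\sum_{k=1}^K(V^*-V^{\pi^k}),\qquad \mathfrak R_m=\sup_{\text{design, partition}}\ \inf_{\text{learner}}\ \sup_p\ \mathbb E\,\mathrm{Reg}(K).$$
Define the *amplification factor*
$$\Lambda=\min\{\sqrt H,\ \alpha^{-1/6}(SH)^{1/3}\}\ge1.$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\widetilde O,\widetilde\Theta$ also hide logarithms of $AHK$. The lower bounds involving $\Lambda$ assume
$$S\ge180\log_2^2(2H).\tag{1}$$
The upper bounds hold for every $S$.

## 3 WARM-UP: HOW INPUT ERRORS ACCUMULATE

Fixing a policy gives a chain with input laws $\mu_{h,s}$, responses $P_h(\cdot\mid s,c)$, rewards $R_h(s)\ge0$, values $V_h(s)$ and occupancies $\omega_h(s)$. Replace the input laws by $\mu'_{h,s}$, and mark the resulting quantities with a prime. Define
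$$g_h(s)=\sum_c(\mu'_{h,s}-\mu_{h,s})(c)\,(P_hV_{h+1})(s,c),\qquad 
\Gamma^3=\sum_{h,s,c}\frac{|\mu'_{h,s}(c)-\mu_{h,s}(c)|^3}{\mu_{h,s}(c)^2},$$
with $0/0=0$. Below, $V_1$ and $V_1'$ are evaluated at the initial state.

A response can transmit the whole of an input error in a single step (Anonymous, 2027, Proposition 1). A chain with few states cannot pass all $H$ errors on to its value.

**Proposition 1 (Cubic transfer).** *If $V_h(s)\le B$ for all $(h,s)$ and $\Gamma\le1/4$, then*
$$V'_1\le2B,\qquad |V_1'-V_1|\le4B\Gamma,\qquad \Big|V'_1-V_1-\sum_{h,s}\omega_h(s)g_h(s)\Big|\le16B\Gamma^2.\tag{2}$$
*For rewards in $[0,1]$, it follows that $|V'_1-V_1|\le4H\Gamma$ for every $\Gamma$.*

*Proof sketch.* A state with occupancy $\omega$ and value fluctuation $d$ adds $\omega d^2$ to the variance of the value process. It adds $\omega^2d$ to the mean distance between two independent copies. Both totals are bounded, so $\sum(\omega d)^{3/2}$ is bounded. Appendix B.1 gives the full proof. □

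The quantity $\Gamma$ gives no discount to rarely visited states. The next, standard, inequality does. Put $\mathrm{Hel}(\mu,\nu)=\sum_c(\sqrt{\mu(c)}-\sqrt{\nu(c)})^2$.

**Lemma 2 (Occupancy-weighted transfer).** *For rewards in $[0,1]$,*
$$(V_1'-V_1)^2\le8H^2\sum_{h,s}\omega_h(s)\,\mathrm{Hel}(\mu_{h,s},\mu'_{h,s}).$$

Proposition 1 is useful when every law is estimated accurately. Lemma 2 needs accuracy only where the policy goes. Full sharing supplies the stronger kind of accuracy at no cost.

## 4 ALGORITHM DESIGN

### 4.1 Known groups

*Greedy pooling* estimates the stage-$h$ law of every action by the histogram of all previous stage-$h$ inputs. It plays an optimal policy $\hat\pi^k$ of that model, with $\hat\pi^1$ arbitrary.

*Sample-then-commit* spends $n$ episodes on each group, playing one of its actions at all stages. It then commits to an optimal policy of the empirical model.

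*Optimism* uses $L=\log(2AHK^2)$ and the sets $\mathcal C_{h,a}=\{\nu:n_{h,a}\mathrm{Hel}(\nu,\hat\mu_{h,a})\le L\}$. Here $n_{h,a}$ and $\hat\mu_{h,a}$ are the current count and histogram of the group containing $a$. Starting from $\overline V^\pi_{H+1}=0$, define
$$\overline V_h^\pi(s)=R_h(s,a)+\max_{\nu\in\mathcal C_{h,a}}\sum_c\nu(c)\,(P_h\overline V^\pi_{h+1})(\phi_h(s,a),c),\qquad a=\pi_h(s).\tag{3}$$
Maximizing also over $a$ gives the optimistic policy $\bar\pi^k$.

### 4.2 Unknown sharing

When sharing is not guaranteed, the pooled model proposes a policy and the individual estimates may overrule it.

> **Algorithm 1: Guarded pooling with tolerance $\eta>0$.** In episode $k$:
> 1. Compute $\hat\pi^k$ by pooling all actions.
> 2. Compute (3) and $\bar\pi^k$ using singleton groups.
> 3. Play $\hat\pi^k$ if $\overline V^{\hat\pi^k}\ge\overline V^{\bar\pi^k}-\eta$. Otherwise play $\bar\pi^k$.

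Each procedure needs at most three backward inductions per episode.

## 5 THEORETICAL GUARANTEES AND PROOF MECHANISMS

### 5.1 One group and several groups

**Theorem 3 (Full sharing).** *Under (1), for every $K\ge1$,*
$$\mathfrak R_1\asymp H\min\{K,\Lambda\sqrt K\}.$$
*Greedy pooling has expected regret at most $33H\Lambda\sqrt K$, without knowing $\alpha$ or $K$.*

**Theorem 4 (Partial sharing).** *Under (1), for every $2\le m\le A$ and $K\ge1$,*
$$\mathfrak R_m=\widetilde\Theta\Big(H\min\big\{K,\ (m\Lambda^2K^2)^{1/3},\ \sqrt{mHK}\big\}\Big).$$
*The lower bound loses only an absolute constant. Sample-then-commit attains the second term and optimism attains the third.*

For $K\ge2H^3/\Lambda^4$, the two theorems give
$$\mathfrak R_2/\mathfrak R_1\gtrsim\sqrt H/\Lambda=\max\{1,(\alpha H/S^2)^{1/6}\},$$
and this ratio is tight up to logarithms. The gain beyond sample counting thus begins when the inputs are frequent enough that $\alpha H$ exceeds $S^2$.

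*Proof sketch.* With $n$ samples of every law, Section 3 bounds the error in every policy value by order $H\Lambda/\sqrt n$. With one group, $n=k-1$ in episode $k$. With several groups, the learner can buy this accuracy for $Hmn$ regret, or rely on Lemma 2 along its own trajectories. The lower bounds show that nothing does better. The full proofs are in Appendices C and E. □

### 5.2 Proof mechanism for the lower bounds

Call a step of a Markov martingale a *$(b,\delta)$-coin step* if it has the following form. There are $b$ *active* values, each of probability in $[\delta/2,2\delta]$. An active value $x$ moves to the inactive values $x\pm\delta$ with equal probabilities. All other values stay fixed.

**Lemma 5 (A narrow amplifier).** *Let $T\ge1$ be an integer, $S\ge180\log_2^2(2T)$ and $W=\min\{S,\sqrt T\}$. There are positive integers $n\asymp T$ and $b\asymp W$, a number $\delta\asymp(nb)^{-1/3}$, and a $[0,1]$-valued Markov martingale started at $1/2$ such that:*

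- *it has at most $T$ steps, of which $n$ are designated $(b,\delta)$-coin steps;*
- *each time, and each coin step as a whole, involves at most $S$ values.*

*Proof sketch.* We round a nearly uniform law to a grid that is fine only near a moving point. The point follows a recursive schedule that keeps the density nearly uniform at all scales. See Appendix D. □

We drive the coin steps by the unknown inputs. An episode then visits active states at only $O(\Lambda^2)$ of its $H$ stages in expectation. With one group, the remaining stages still provide useful samples. With two groups, the design can charge for each of those samples.

### 5.3 The cost of unknown sharing

Now give the learner no partition. Call it *$G$-safe* if its expected regret is at most $G$ for all input probabilities. Let $\mathfrak F(G)$ be defined like $\mathfrak R_1$, with the infimum restricted to $G$-safe learners. Put
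$$Q_m=64\,mH^3L(1+\log K).$$

**Theorem 6 (Sharing–safety frontier).** *Under (1), if $2(\sqrt{KQ_A}+H)\le G\le K/32$, then*
$$\mathfrak F(G)=\widetilde\Theta\Big(H\Lambda\sqrt K+\frac{AH^3K}{G}\Big).$$
*Guarded pooling with $\eta=G/(2K)$ attains the upper bound.*

*Proof sketch.* An override of a good proposal requires a confidence width of order $\eta$, and the squared widths sum to at most $Q_A$ in expectation. Conversely, a safe learner must rule out a profitable deviation at order $AH$ separate stage–action pairs. See Appendices C.4 and F.1. □

Table 1: Regret orders up to logarithms, for fixed $\alpha>0$ and $\log^2H\lesssim S\le\sqrt H$.

| Setting | Range of $K$ | Regret |
|---|---|---|
| One known group | $K\gtrsim\Lambda^2$ | $S^{1/3}H^{4/3}\sqrt K$ |
| $m\ge2$ known groups | $m\Lambda^2\lesssim K\lesssim mH^3/\Lambda^4$ | $m^{1/3}S^{2/9}H^{11/9}K^{2/3}$ |
| $m\ge2$ known groups | $K\gtrsim mH^3/\Lambda^4$ | $H^{3/2}\sqrt{mK}$ |
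| Least $G$ compatible with the first row | large $K$ | $AS^{-1/3}H^{5/3}\sqrt K$ |

For a bounded number of states, the gain is nearly a full factor $\sqrt H$. The proof is in Appendix F.2.

**Proposition 7 (Bounded state count).** *Fix $S\ge3$, $A=2$ and $\alpha=1/4$. For $K\ge2H^3$,*
$$\mathfrak R_1=O_S\big(H(\log H)^{S-3/2}\sqrt K\big),\qquad \mathfrak R_2\gtrsim H^{3/2}\sqrt K.$$

## 6 CONCLUSION

Full sharing measures every stage in every episode. With few states and no rare inputs, that uniform accuracy lowers the horizon exponent. A second group removes the gain, and a learner unsure of sharing can keep it only by accepting a larger worst case.

Our upper bounds concern binary inputs with known responses and rewards. We have not determined the exact one-group rate below the threshold (1), the logarithmic factors in Theorems 4 and 6, or the frontier for $G>K/32$.

## A BACKGROUND AND EXTENDED RELATED WORK

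**The coin problem.** A fixed policy driven by binary inputs is a randomized read-once branching program of width $S$ and length $H$. Brody & Verbin (2010), Steinberger (2013) and Steinke et al. (2014) bound the sensitivity of constant-width programs to input bias. Braverman et al. (2021) show that the width needed to detect bias $H^{-c}$ changes from logarithmic to polynomial at $c=1/3$. Proposition 1 and Lemma 5 are quantitative forms of that phenomenon, proved here as tools. The contribution we claim is the regret characterization in Section 5.

**Borrowed techniques.** Lemma 2 is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021). Appendix D uses the potential picture of Chacon & Walsh (1976). The waiting state in Appendix F.1 follows Domingues et al. (2021). The comparison of a shared instance with single-action deviations follows Theorem 39 of Anonymous (2027). Product-form regret frontiers appear in Lattimore (2015) and Liu et al. (2024).

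## B PROOFS OF THE TRANSFER INEQUALITIES

### B.1 Proof of Proposition 1

Start the unprimed chain at any stage and state. All sums run from that stage. Put
$$\tilde V_h=V_h-R_h,\qquad \xi_h=V_{h+1}(s_{h+1})-\tilde V_h(s_h).$$
Then $\mathbb E[\xi_h\mid s_h]=0$, $0\le\tilde V_h\le V_h\le B$, and $\sum_h\mathbb ER_h(s_h)\le B$.

*Step 1. Variance.* Since $V_{H+1}=0$,
$$\sum_h\mathbb E\xi_h^2=\sum_h\mathbb E\big[V_{h+1}(s_{h+1})^2-\tilde V_h(s_h)^2\big]\le\sum_h\mathbb E\big[V_h(s_h)^2-\tilde V_h(s_h)^2\big]\le2B^2.$$

*Step 2. Distance between copies.* Let $s_h^\circ$ be an independent copy of the chain, and put $\gamma_h=\mathbb E|V_h(s_h)-V_h(s_h^\circ)|$. Condition on the two current states. If they differ, Jensen's inequality bounds the next expected distance below by $|\tilde V_h(s_h)-\tilde V_h(s_h^\circ)|$. If both equal $s$, it is at least $\mathbb E[|\xi_h|\mid s_h=s]$. Hence
$$\gamma_{h+1}\ge\gamma_h-2\mathbb ER_h(s_h)+\sum_s\omega_h(s)^2\,\mathbb E[|\xi_h|\mid s_h=s].$$
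The first and last $\gamma_h$ vanish, so $\sum_{h,s}\omega_h(s)^2\mathbb E[|\xi_h|\mid s_h=s]\le2B$.

*Step 3. Interpolation.* Let $d=d_{h,s}(c)=\mathbb E[\xi_h\mid s_h=s,c_h=c]$, and abbreviate $\mu=\mu_{h,s}(c)$ and $\omega=\omega_h(s)$. Steps 1–2 and Jensen's inequality give $\sum\mu\omega d^2\le2B^2$ and $\sum\mu\omega^2|d|\le2B$. By Cauchy–Schwarz, $\sum\mu(\omega|d|)^{3/2}\le2B^{3/2}$. Since $g_h(s)=\sum_c(\mu'-\mu)d$, Hölder's inequality yields
$$\sum_{h,s}\omega_h(s)|g_h(s)|\le\sum_{h,s,c}\frac{|\mu'-\mu|}{\mu^{2/3}}\cdot\mu^{2/3}\omega|d|\le2B\Gamma.$$
The starting point was arbitrary. Thus $|g|$, viewed as a reward, has all unprimed values at most $2B\Gamma$.

*Step 4. Change of law.* Subtracting the Bellman equations gives
$$V'_h(s)-V_h(s)=\mathbb E'\Big[\sum_{t\ge h}g_t(s_t)\ \Big|\ s_h=s\Big].\tag{4}$$
Let $\kappa$ be the supremum of $V'_h(s)$ over all $(h,s)$ and all nonnegative rewards whose unprimed values are at most one. Such rewards are at most one, so $\kappa\le H$.

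By Step 3 and scaling, the right side of (4) has absolute value at most $2\kappa B\Gamma$. Taking $B=1$ gives $\kappa\le1+2\kappa\Gamma$, so $\kappa\le2$. This proves the first two bounds in (2). For the third, apply the second bound to the positive and negative parts of $g$, with $2B\Gamma$ in place of $B$, and use (4).

Finally, for rewards in $[0,1]$ and $\Gamma>1/4$, the bound $4H\Gamma$ is trivial. □

### B.2 Proof of Lemma 2

Under the unprimed law, let $e_h=\mathrm{Hel}(\mu_{h,s_h},\mu'_{h,s_h})$ and
$$Y_h=\prod_{t\le h}\sqrt{\mu'_{t,s_t}(c_t)/\mu_{t,s_t}(c_t)}.$$
Given the history through $s_h$, the mean of $Y_h$ is $Y_{h-1}(1-e_h/2)$ and its second moment is at most $Y_{h-1}^2$. So $(Y_h-1)^2$ has conditional drift at most $Y_{h-1}e_h$.

Let $\tau$ be the first $h$ with $Y_h\ge2$, or $H$ if there is none. Then $\mathbb E(Y_\tau-1)^2\le2\sum_h\mathbb Ee_h$. The total variation between the trajectory laws is
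$$\mathbb E(1-Y_H^2)_+\le2\,\mathbb E|Y_\tau-1|\le\Big(8\sum_h\mathbb Ee_h\Big)^{1/2}.$$
Returns lie in $[0,H]$, which proves the lemma. □

## C UPPER BOUNDS

We will use the implication
$$\Lambda<\sqrt H\ \Longrightarrow\ \alpha H>S^2\ \Longrightarrow\ \Lambda=\alpha^{-1/2}(\alpha SH)^{1/3}\ge\alpha^{-1/2}.\tag{5}$$
Regret is always at most $HK$.

### C.1 Greedy pooling

With one group, $n$ episodes give $n$ i.i.d. inputs per stage, whatever actions were played. We claim that the empirical values satisfy
$$\mathbb E\max_\pi|\hat V^\pi-V^\pi|\le8H\Lambda/\sqrt n.\tag{6}$$
First, $\mathbb E\,\mathrm{Hel}(\hat\mu_h,\mu_h)\le\mathbb E\chi^2(\hat\mu_h\|\mu_h)\le1/n$. Lemma 2 then gives (6) when $\Lambda=\sqrt H$.

Otherwise, by (5), the claim is trivial unless $n\ge1/\alpha$. In that case a category of probability $\mu\ge\alpha$ satisfies
$$\mathbb E(\hat\mu-\mu)^4\le3\mu^2/n^2+\mu/n^3\le4\mu^2/n^2,$$
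so $\mathbb E|\hat\mu-\mu|^3\le3(\mu/n)^{3/2}$. The quantity $\Gamma$ is the same for all policies, and $\mathbb E\Gamma^3\le6SH\alpha^{-1/2}n^{-3/2}$. Hence $\mathbb E\Gamma\le2\Lambda/\sqrt n$, and Proposition 1 gives (6).

An empirically optimal policy loses at most twice the uniform error. Summing over episodes,
$$\mathbb E\sum_k(V^*-V^{\hat\pi^k})\le H+32H\Lambda\sqrt K\le33H\Lambda\sqrt K.\tag{7}$$

### C.2 Sample-then-commit

The successive inputs of a group at a stage form an i.i.d. stream. Let $\mathcal E$ be the event that $\mathrm{Hel}(\hat\mu,\mu)\le L/n$ for every stream and every prefix length $1\le n\le K$. Since $\mathrm{Hel}$ is at most the Kullback–Leibler divergence, Chernoff's bound gives $\mathbb P(\mathcal E^c)\le2AHKe^{-L}=1/K$. Failure therefore adds at most $H$ to expected regret.

On $\mathcal E$, with $n$ samples per stream,
$$\max_\pi|\hat V^\pi-V^\pi|\le16H\Lambda\sqrt{L/n}.$$
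Indeed, Lemma 2 gives this when $\Lambda=\sqrt H$. Otherwise (5) makes it trivial unless $n\ge L/\alpha$. In that case $|\hat\mu(c)-\mu(c)|\le3\sqrt{\mu(c)L/n}$. Every policy then has $\Gamma^3\le54SH\alpha^{-1/2}(L/n)^{3/2}$, and Proposition 1 applies.

The expected regret is thus at most $Hmn+32HK\Lambda\sqrt{L/n}+H$, which also holds trivially if $mn>K$. For $K\ge m\Lambda^2$, the choice $n=\lceil(K\Lambda/m)^{2/3}\rceil$ gives the second term of Theorem 4. For smaller $K$, that term exceeds the first.

### C.3 Optimism

For any learner maintaining the sets of Section 4.1 with $m$ valid groups, let $w_k=\overline V^{\pi^k}-V^{\pi^k}$. On $\mathcal E$, we have $\overline V^\pi\ge V^\pi$ for all $\pi$. Every $\nu\in\mathcal C_{h,a}$ also satisfies $\mathrm{Hel}(\nu,\mu_{h,a})\le8L/(n_{h,a}+1)$.

Apply Lemma 2 to the maximizers in (3). On $\mathcal E$,
$$w_k^2\le W_k:=64H^2L\ \mathbb E\Big[\sum_h\frac1{n^k_{h,a_h^k}+1}\ \Big|\ \text{history before episode }k,\ \pi^k\Big].$$
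Each of the $mH$ streams contributes a harmonic sum, so
$$\mathbb E\sum_kW_k\le Q_m.\tag{8}$$
For $\pi^k=\bar\pi^k$, the episode regret on $\mathcal E$ is at most $w_k$. Cauchy–Schwarz gives $\mathbb E\,\mathrm{Reg}(K)\le\sqrt{KQ_m}+H$. This completes the upper bound in Theorem 4.

### C.4 Guarded pooling

On $\mathcal E$, every episode satisfies $V^*\le\overline V^{\pi^k}+\eta$. By (8), on any instance,
$$\mathbb E\,\mathrm{Reg}(K)\le K\eta+\sqrt{KQ_A}+H\le G.$$

Now suppose that all actions share their laws, and put $\Delta_k=V^*-V^{\hat\pi^k}$. An episode that follows the proposal costs $\Delta_k$. On $\mathcal E$, an override costs at most $w_k$, and
$$w_k\ge\overline V^{\bar\pi^k}-V^*>\overline V^{\hat\pi^k}+\eta-V^*\ge\eta-\Delta_k.$$
So either $w_k\le\Delta_k$ or $w_k>\eta/2$. In all cases the episode costs at most $\Delta_k+2W_k/\eta$. Equations (7) and (8) give
$$\mathbb E\,\mathrm{Reg}(K)\le33H\Lambda\sqrt K+4KQ_A/G+H.\qquad\square$$

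## D PROOF OF LEMMA 5

If $T<180^2$, use one step from $1/2$ to $\{0,1\}$, with $n=b=1$ and $\delta=1/2$.

Otherwise let $J\ge0$ be the largest integer with $8^JW^2\le T$, and set
$$D=J+1,\qquad r=\lfloor W/(180D)\rfloor,\qquad M_0=20D,\qquad M=rM_0.$$
If $W=\sqrt T$ then $D=1$, and in every case $D\le\log_2(2T)$. Hence $W\ge180D^2$, so $r\ge D$ and $W/18\le M\le W/9$. We work on $[-2,5]$ and rescale at the end.

*Step 1. A tree of bumps.* Take the tree of depth $J$ in which each internal node has eight children, indexed by $\{0,1\}^3$. The root has position $0$. The child $(i_1,i_2,i_3)$ of a depth-$j$ node $v$ has position $x_v+(i_1+i_2+i_3)2^{-j-1}$. The intervals $I_v=[x_v,x_v+3\cdot2^{-j}]$ are nested along branches.

Let $\theta$ be the quadratic cardinal B-spline, the threefold convolution of the indicator of $[0,1]$. It is nonnegative, $C^1$, supported on $[0,3]$, and satisfies $|\theta''|\le2$ almost everywhere. Its integer translates sum to one, and
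$$\theta(x)=\tfrac14\sum_{i\in\{0,1\}^3}\theta(2x-i_1-i_2-i_3).$$
For $v$ of depth $j$, define
$$\theta_v(x)=4^{-j}\theta(2^j(x-x_v)),\qquad\Psi_v(x)=\sum_{i=-2}^2\theta_v(x-i2^{-j}).$$
Then $\Psi_v\ge0$ is supported in $[-2,5]$ and equals $4^{-j}$ on $I_v$.

The refinement identity says that $\theta_u$ is the sum of $\theta_v$ over the children $v$ of $u$. So the sum of $\Psi_v$ over all depth-$j$ descendants of $u$ is $\sum_{i=-2}^2\theta_u(\cdot-i2^{-j})$. Call this a *full sum*. Its second derivative is at most $10$ in absolute value.

*Step 2. The schedule.* Put $\ell_j=2^{-j}/M_0$ for $j<J$, and $\ell_J=2^{-J}/M$. Let the grid $\mathcal X_v$ consist of $-2$, $5$, and the sets $I_u\cap\ell_{\mathrm{depth}(u)}\mathbb Z$ for all $u$ on the path from the root to $v$, inclusive.

We maintain a function $F$ and a grid, starting from $F(x)=(x+2)^2/2$ and $\mathcal X_{\rm root}$. Traverse the tree in depth-first order $D$ times, making these moves.

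- (a) On first entering a non-root node $v$ in a traversal, replace the grid by $\mathcal X_v$ and add $M_0^{-2}\Psi_v$ to $F$.
- (b) At a leaf $v$, repeat the following pair of moves $Dr^2$ times. First insert the $3M$ cell midpoints of $I_v$ and add $M^{-2}\Psi_v$ to $F$. Then delete those midpoints.

*Step 3. The density stays nearly uniform.* Fix a time and a depth. The nodes of that depth already entered in the current traversal form a lexicographic initial segment. Their bumps split into at most $7D$ full sums. Earlier traversals contribute at most $D$ more. For moves (b), the same count applies to completed leaves, and there is at most one partly processed leaf. Therefore
$$|F''-1|\le D\cdot\frac{80D}{M_0^2}+90D\cdot\frac{Dr^2}{M^2}=\frac{80+90}{400}<\frac12.$$
The bumps and their derivatives vanish at $-2$ and $5$. Hence $F''/7$ is always a probability density on $[-2,5]$ with mean $3/2$.

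*Step 4. A martingale with these marginals.* Draw a point from this density and round it without bias to its two neighbors in the current grid $\mathcal X$. The result $X$ satisfies $\mathbb E(x-X)_+=F^{\mathcal X}(x)/7$ on $[-2,5]$, where $F^{\mathcal X}$ is the piecewise-linear interpolant of $F$ on $\mathcal X$.

We check that no move decreases this interpolant. Deleting grid points cannot decrease it, since $F$ is convex. On a cell of length $\ell$,
$$0\le F^{\mathcal X}-F\le3\ell^2/16.$$
A move (a) at depth $j$ amounts to deleting points down to the parent's grid and then refining $I_v$. The endpoints of $I_v$ lie in the parent's grid because $M_0$ is even. Refinement therefore changes nothing outside $I_v$. Inside, it loses at most $3\ell_{j-1}^2/16<4^{-j}M_0^{-2}$, which the added bump covers. Likewise, inserting midpoints loses at most $3\ell_J^2/16<4^{-J}M^{-2}$.

By Strassen (1965), two laws with equal means and pointwise ordered functions $x\mapsto\mathbb E(x-X)_+$ are joined by a martingale kernel, from the smaller function to the larger. Concatenate these kernels, after one initial step from the constant $3/2$. For a midpoint deletion, use the explicit kernel that splits each midpoint equally between its two neighbors.

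*Step 5. Counting.* Map $[-2,5]$ affinely onto $[0,1]$, so that the start becomes $1/2$. Each midpoint deletion has $b=3M$ active values and displacement $\delta=2^{-J}/(14M)$. By Step 3, each active value has probability in $[\delta/2,3\delta/2]$. The number of these steps is
$$n=D\cdot8^J\cdot Dr^2=8^JM^2/400\asymp T,$$
so $nb\asymp\delta^{-3}$. The total number of steps is at most $1+2D8^J+2n\le5n\le T$. Every grid has at most
$$2+J(3M_0+1)+6M+1\le60D^2+6M\le9M\le S$$
points, and a coin step stays within one grid. □

## E LOWER BOUNDS IN THEOREMS 3 AND 4

### E.1 A common construction

Set
$$q=\big\lfloor\tfrac14\min\{H,1/\alpha\}\big\rfloor,\qquad p_0=\frac1{2q},\qquad T=\Big\lfloor\frac H{4q}\Big\rfloor.$$
Take the martingale of Lemma 5, and put $\rho=(nb)^{1/3}\asymp1/\delta$. Then
$$nq\asymp H,\qquad\rho\sqrt q\asymp\min\{(SH)^{1/3}q^{1/6},\sqrt H\}\asymp\Lambda.\tag{9}$$

The states are the martingale values. Steps other than coin steps are implemented by responses that ignore the input and the action.

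Replace each coin step by $q$ *input stages* and one closing stage. At an input stage, inactive states stay fixed. At an active state $x$, the action determines a sign $\lambda\in\{\pm1\}$, and the response is as follows.

- If $c=1$, move to $x+\lambda\delta$.
- If $c=0$, move to $x-\lambda\delta$ with probability $p_0/(1-p_0)$, and otherwise stay.

The closing stage applies the original coin kernel, ignoring the input.

This takes $H_0\le(q+1)T\le H/2$ stages. Rewards in these stages are one unless stated otherwise. The final value $X$ is then frozen and paid as the reward in each of the remaining $H'=H-H_0\ge H/2$ stages.

In the *reference model*, all input probabilities equal $p_0$. At an input stage, an active state then moves up or down with probability $p_0$ each, under every policy. The state process is a martingale, and each block of $q+1$ stages reproduces its coin step. Since $(1-1/q)^{q-1}\ge1/3$, each active state at each input stage has reference occupancy $\omega_h(s)\in[\delta/6,2\delta]$.

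Fix $0<y\le1/64$ and put $\beta=y/\rho$. We use input probabilities $p_0(1+\sigma\beta)$ with $\sigma\in\{-1,0,1\}$. They lie in $[p_0/2,3/4]\subseteq[\alpha,1-\alpha]$. From $\mathrm{kl}(p,p')\le(p-p')^2/[p'(1-p')]$ and (9),
$$\mathrm{kl}\big(p_0,p_0(1\pm\beta)\big)\le4\beta^2/q\asymp y^2/\Lambda^2.\tag{10}$$

Fix a policy and apply Proposition 1 on the reachable states, which are the same in all these models. Input laws matter only at the $nqb$ active stage–state pairs, so we leave the others unperturbed. Each active pair contributes at most $2p_0\beta^3$ to $\Gamma^3$. Hence $\Gamma\le y$. We draw two consequences.

*Value expansion.* Let $\epsilon_{h,s}=\lambda\sigma$ for the action chosen at the active pair $(h,s)$. Take $X$ as the only reward, so that $B=1$ and the reference value of a state is the state itself. The third bound in (2) gives
$$\Big|\mathbb E^\pi X-\frac12-\beta\sum_{h,s}u_{h,s}\epsilon_{h,s}\Big|\le16y^2,\qquad u_{h,s}=\frac{\omega_h(s)\,\delta p_0}{1-p_0}.\tag{11}$$
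The weights do not depend on the policy and are all of order $\delta^2/q$. Their sum $U$ satisfies $\beta U\asymp y$.

*Active visits.* In the reference model, each visit to an active pair adds $\delta^2/q$ of conditional variance to a $[0,1]$-valued martingale. From any reachable state, the expected number of such visits is therefore at most $q/(4\delta^2)$. By the first bound in (2), in every perturbed model and for every policy,
$$\mathbb E^\pi[\text{number of active pairs visited}]\le q/(2\delta^2)\asymp\Lambda^2.\tag{12}$$

### E.2 One group

Give one action the sign $\lambda=-1$ and all others $\lambda=1$. Draw independent uniform signs $\sigma_h\in\{\pm1\}$ for the input stages, common to all actions. The policy that chooses $\lambda=\sigma_h$ has every $\epsilon_{h,s}=1$.

Fix $h$. Let $\mathbb P_\pm$ be the law of the interaction given $\sigma_h=\pm1$, and let $\mathbb P_0$ be its law when stage $h$ is unperturbed. The other stages follow the prior. Stage $h$ is sampled $K$ times. The chain rule, convexity of relative entropy, (10) and Pinsker's inequality give, for the policy of episode $k$,
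$$\mathbb E\epsilon^k_{h,s}\le\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\mathrm{TV}(\mathbb P_0,\mathbb P_+)+\mathrm{TV}(\mathbb P_0,\mathbb P_-)\lesssim y\sqrt K/\Lambda.$$
Choose $y=c_0\min\{1,\Lambda/\sqrt K\}$ with a small absolute constant $c_0$. Then $\mathbb E\epsilon^k_{h,s}\le1/2$. By (11), the Bayes regret is at least
$$KH'(\beta U/2-32y^2)\gtrsim HKy.$$
This proves Theorem 3. □

### E.3 Several groups

*Step 1. The instance.* Put actions $0,\dots,m-1$ in distinct groups. Any further actions are copies of action $0$ in its group. All signs are $\lambda=1$. At an input stage, playing one of $1,\dots,m-1$ in an inactive state earns zero instead of one. Call this a *paid sample*.

Independently for each input stage, draw $j_h$ uniformly from $\{1,\dots,m-1\}$ and $\sigma_h$ uniformly from $\{-1,0,1\}$. Action $j_h$ has input probability $p_0(1+\sigma_h\beta)$, and all others have $p_0$. Thus $\epsilon_{h,s}=\sigma_h\mathbf 1\{\pi_h(s)=j_h\}$.

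Compare with the policy that plays $j_h$ at active states when $\sigma_h=1$, and plays $0$ otherwise. It takes no paid samples and has $\epsilon_{h,s}=\max\{\sigma_h,0\}$, the largest possible value. This has mean $1/3$. Let $\mathcal P$ be the learner's expected total number of paid samples under the prior. By (11),
$$\text{Bayes regret}\ \ge\ \mathcal P+H'\beta\sum_{k,h,s}u_{h,s}\big(\tfrac13-\mathbb E\epsilon^k_{h,s}\big)-32HKy^2,\tag{13}$$
and every summand is nonnegative. If $\mathcal P\ge HKy$, the right side is at least $HKy/2$. Assume from now on that $\mathcal P<HKy$.

*Step 2. Information at one stage.* Let $N_{h,j}$ count the plays of action $j$ at input stage $h$, and put $N_h=\sum_{j=1}^{m-1}N_{h,j}$. Let $\mathbb P_0$ and $\mathbb P_{j,\pm}$ be the laws of the interaction given $\sigma_h=0$ and given $(j_h,\sigma_h)=(j,\pm1)$. As in Appendix E.2,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_{j,\pm})\lesssim(y/\Lambda)\sqrt{\mathbb E_0N_{h,j}}.$$
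The event $\sigma_h=0$ has probability $1/3$, so $\mathbb E_0N_h\le3\mathbb EN_h$. By Cauchy–Schwarz over $j$,
$$\mathbb E\epsilon^k_{h,s}=\frac1{3(m-1)}\sum_j(\mathbb P_{j,+}-\mathbb P_{j,-})\{\pi_h^k(s)=j\}\lesssim\frac y\Lambda\sqrt{\frac{\mathbb EN_h}m}.$$

*Step 3. The total supply of samples.* Each play counted by $N_h$ is either paid or made at an active pair. By (12),
$$\sum_h\mathbb EN_h\lesssim HKy+K\Lambda^2.$$
The weights $u_{h,s}$ are comparable, and there are $nq\asymp H$ input stages with $b$ active states each. Cauchy–Schwarz over stages gives
$$\frac1U\sum_{h,s}u_{h,s}\,\mathbb E\epsilon^k_{h,s}\lesssim\frac y\Lambda\sqrt{\frac{HKy+K\Lambda^2}{mH}}=\sqrt{\frac{Ky^3}{m\Lambda^2}+\frac{Ky^2}{mH}}.$$
Choose
$$y=c_0\min\big\{1,\ (m\Lambda^2/K)^{1/3},\ \sqrt{mH/K}\big\}.$$
For a small absolute $c_0$, the weighted average is at most $1/6$. Then (13) is at least $KH'\beta U/6-32HKy^2\gtrsim HKy$. This proves Theorem 4. □

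## F UNKNOWN SHARING AND BOUNDED STATE COUNTS

### F.1 Lower bound in Theorem 6

The range of $G$ forces $K\ge H\ge\Lambda^2$, so Theorem 3 gives $\mathfrak F(G)\gtrsim H\Lambda\sqrt K$. The remaining term needs only three states and $0<G\le K/32$.

Put $H_0=\lfloor H/2\rfloor$, $H'=H-H_0$ and $\Delta=4G/(H'K)$. Then $\Delta\le H'\Delta\le1/8$. The states are *wait*, *win* and *lose*. Episodes start at *wait*, and the other two states are absorbing.

During the first $H_0$ stages, action $0$ stays at *wait*. Any other action played there moves to *win* if $c=1$ and to *lose* otherwise. Rewards are one, except that a nonzero action in an absorbing state earns zero. During the last $H'$ stages the state is frozen, and the three states pay $1/2+\Delta$, $1$ and $0$ respectively.

In the fully shared instance, all inputs are fair. Let $G_0\le G$ be the expected regret of a $G$-safe learner there. For $h\le H_0$ and $a\ne0$, let $N_{h,a}$ count the plays of $a$ at stage $h$, and let $N^{\rm w}_{h,a}$ count those made at *wait*. Each play costs either $H'\Delta$ or $1$, so
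$$G_0\ge H'\Delta\sum_{h,a}\mathbb E_0N_{h,a}.\tag{14}$$
In particular, $\mathbb E_0N^{\rm w}_{h,a}\le K/4$.

Now change only $p_{h,a}$, to $1/2+2\Delta\le3/4$. A policy that does not leave *wait* through $(h,a)$ loses at least $H'\Delta$. Safety forces $\mathbb EN^{\rm w}_{h,a}\ge3K/4$ in this instance. The two interaction laws are therefore at total variation at least $1/2$, and so at relative entropy at least $1/2$.

Since $\mathrm{kl}(1/2,1/2+2\Delta)\le16\Delta^2$, the chain rule gives $\mathbb E_0N_{h,a}\ge1/(32\Delta^2)$. Substituting into (14),
$$G_0\ge\frac{(A-1)H_0H'^2K}{128\,G}\ge\frac{AH^3K}{3072\,G}.\tag{15}$$
This completes the proof of Theorem 6. □

### F.2 Proof of Proposition 7

For the lower bound, take $A=2$ and $G=\sqrt{H^3K}/64\le K/32$. On the design above, (15) would give $G_0>G$. So no learner is $G$-safe, and $\mathfrak R_2\ge G$.

For the upper bound we use a result of Steinke et al. (2014, Appendix B). For fixed $w$, every Boolean function $f$ computed by an oblivious read-once branching program of width $w$ and length $n\ge2$ satisfies
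$$\sum_i|\hat f(\{i\})|=O_w((\log n)^{w-2}).$$

Fix a policy, a stage $t$ and common probabilities $p\in[1/4,3/4]^H$. Let $v(p)$ be the expected stage-$t$ reward. Generate input $h$ by using a fair bit with probability $1/2$, and an independent $\mathrm{Bern}(2p_h-1/2)$ variable otherwise. Replace the reward by a Bernoulli variable with the same mean.

Fixing all randomness except the fair bits leaves a branching program of width $S$. Its first-level coefficient at bit $h$ has mean $\pm\frac14\,\partial v/\partial p_h$. Hence $\|\nabla v(p)\|_1=O_S((\log H)^{S-2})$ throughout the cube.

Run greedy pooling with estimates clipped to $[1/4,3/4]$. After $n$ episodes, Hoeffding's inequality gives $\mathbb E\|\hat p-p\|_\infty\lesssim\sqrt{(\log H)/n}$. Applying the mean value theorem and summing over $t$,
$$\mathbb E\max_\pi|\hat V^\pi-V^\pi|=O_S\big(H(\log H)^{S-3/2}/\sqrt n\big).$$
Summing over episodes as in (7) proves the claim. □
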